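# A Short Proof of the Mean-Field Theory of Nonreciprocal Associative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the dynamical mean-field theory that Aguilera and De Martino obtained by a path integral for networks storing extensively many dynamical attractors. The proof holds the spin trajectory fixed and flips one bit of one stored pattern. Bayes' rule then gives an integration-by-parts identity for the crosstalk field. Three choices of test function in this identity yield the retarded self-interaction, the noise covariance and the Gaussian law of the noise. The argument works directly with binary patterns and Glauber updates, at any load, positive temperature and finite time horizon. The matrix coupling the patterns need not be normal, invertible or block diagonal.

---

Recurrent networks with Hebbian couplings recall static memories when their interactions are symmetric [1,2], and sequences when they are not [3]. At extensive load, recall is limited by crosstalk from the other memories. This crosstalk is hard to analyse because the state of the network depends on the patterns that generate it. Generating functionals have been used to treat sequences [4], identical cycles [5] and block-correlated patterns [6], and a cavity expansion to treat graded neurons [7]. Aguilera and De Martino [8] allowed each attractor its own temporal structure. Their main result reduces the network to one spin with coloured Gaussian noise and delayed feedback. Its derivation is formal: it uses seven families of conjugate integration variables, a truncated expansion of the disorder average and a complex saddle point.

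Rigorous mean-field limits are known for first-order algorithms [9–11] and for sequential updates in the Sherrington–Kirkpatrick model [12]. The closest direct proof is the cavity argument of Dandi, Gamarnik, Pernice and Zdeborová [13]. It treats Lipschitz coordinatewise updates, using bounds on mixed derivatives of the trajectory and a Lindeberg replacement. In the present model, a Glauber step is a discontinuous function of the field and the thermal noise, and the couplings mix the pattern coordinates. For non-Gaussian matrices, such mixing has been handled by a separate theory based on tensor moment expansions [14]. We know of no earlier rigorous proof of the result of Ref. [8].

Here we give a proof that never differentiates a trajectory. Only the probability of a fixed trajectory is varied, and that probability is explicit. No cavity system, smoothing of the dynamics or comparison with Gaussian patterns is needed.

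*Model*— There are $N$ spins $x_{i,t}=\pm1$ at times $t=0,\dots,\mathcal T$. Site $i$ carries $M$ target bits $\xi_i\in\{\pm1\}^M$ and $P$ further bits $\hat\xi_i\in\{\pm1\}^P$. Its field is

$$
h_{i,t}=H_{i,t}+\frac1N\sum_{j\ne i}\big(\xi_i^\top A\,\xi_j+\hat\xi_i^\top\hat A\,\hat\xi_j\big)x_{j,t}.\tag{1}
$$

Given the past, the sites update independently. Each draws $\tau_{i,t+1}\sim\mathrm{Bernoulli}(\Delta)$. If $\tau_{i,t+1}=0$, the spin keeps its value. Otherwise $x_{i,t+1}=\pm1$ with probability $\frac12(1\pm\tanh\beta h_{i,t})$. The derivative of the log-probability of this step with respect to the field is

$$
\psi_{i,t}=\beta\tau_{i,t+1}\big(x_{i,t+1}-\tanh\beta h_{i,t}\big).\tag{2}
$$

It is bounded and has mean zero given the past. We set $\psi_{i,\mathcal T}=0$. The parameters $M$, $A$, $\mathcal T$, $\Delta$ and $\beta<\infty$ stay fixed as $N\to\infty$, while $P/N\to\alpha<\infty$.

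*Quenched disorder and order parameters*— The bits $\hat\xi_i^a$ are independent uniform signs. The real matrix $\hat A$ has operator norm bounded in $N$, and its moments converge:

$$
\frac1P\operatorname{Tr}\big[\hat A^n(\hat A^\top)^{n'}\big]\to c_{n,n'}.\tag{3}
$$

A random $\hat A$, independent of everything else, is handled by conditioning on it.

We call $\ell_i=(\xi_i,x_{i,0},H_{i,0},\dots,H_{i,\mathcal T})$ the *label* of site $i$. We assume that the labels are independent of $\hat\xi$ and that their empirical law converges weakly, in probability, to a deterministic law $\pi$. This includes i.i.d. external fields and fields that are functions of $\xi_i$, the two cases of Ref. [8].

The order parameters of a single run are

$$
m^N_t=\frac1N\sum_i\xi_ix_{i,t},\qquad q^N_{t,s}=\frac1N\sum_ix_{i,t}x_{i,s},\qquad \chi^N_{t,s}=\frac1N\sum_ix_{i,t}\psi_{i,s}.\tag{4}
$$

Their thermal averages are the overlap, correlation and response of Ref. [8].

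*Dynamical mean-field theory*— An *effective spin* with label $(\sigma,x_0,H)$ follows the same update rule in the field

$$
\tilde h_t=H_t+\sigma^\top Am_t+\alpha\sum_{s<t}K_{t,s}x_s+z_t,\qquad z\sim\mathcal N(0,\alpha R).\tag{5}
$$

The noise $z$ is independent of the label and of the update randomness. The kernels are

$$
K=\sum_{n\ge0}c_{n+1,0}\,\chi^n,\qquad R=\sum_{n,n'\ge0}c_{n+1,n'+1}\,\chi^nq\,(\chi^\top)^{n'}.\tag{6}
$$

Writing $\langle\cdot\rangle$ for the average over an effective spin whose label has law $\pi$, the self-consistency conditions are

$$
m_t=\langle\sigma x_t\rangle,\qquad q_{t,s}=\langle x_tx_s\rangle,\qquad\chi_{t,s}=\langle x_t\psi_s\rangle.\tag{7}
$$

These equations have exactly one solution, built forward in time. Since $\chi_{t,s}=0$ for $t\le s$, the sums in (6) are finite, and the process up to $x_t$ determines $K$ and $R$ at times up to $t$. The matrix $R$ is positive semidefinite because $(c_{n,n'})$ and $q$ are. We can therefore draw $z_t$ given its past, and then $x_{t+1}$.

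**Theorem.** *As $N\to\infty$:*

*(i) For any fixed $k$ such that $(\ell_1,\dots,\ell_k)$ converges in law, the trajectories $(\ell_i,x_i,\tau_i,h_i)_{i\le k}$ converge in law to those of $k$ effective spins, independent given their labels.*

*(ii) The order parameters $m^N,q^N,\chi^N$ converge in $L^2$ to $m,q,\chi$.*

By Jensen's inequality, (ii) also holds for the thermal averages, which are thus self-averaging. To recover the generating functional, take independent uniform targets, initial spins drawn independently given their targets, and fields $H_i$ that do not depend on $N$. For sources on any fixed number of sites, (i) gives the factorisation of Ref. [8],

$$
\mathbb E\,e^{\sum_{i\le k,t}g_{i,t}x_{i,t}}\to\prod_{i\le k}\frac1{2^M}\sum_\sigma\mathbb E_z\big\langle e^{\sum_tg_{i,t}x_t}\big\rangle_{\sigma,H_i,z}.\tag{8}
$$

Here $\mathbb E$ averages over labels, disorder and updates, and the last bracket is the single-spin average at given $\sigma,H_i,z$.

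The proof starts from one exact identity. Regard each observable $F$ as a function of the labels, the path $(x,\tau)$ and the disorder. For a bit $e=(i,a)$, put

$$
\nabla_eF=\tfrac12\big(F|_{\hat\xi_e=1}-F|_{\hat\xi_e=-1}\big),
$$

with all other arguments fixed. Thus $\nabla_ex=0$, while $h$ and $\psi$ change through (1) and (2). Let $\mathcal L$ be the log-probability of the path given the labels and the disorder. By Bayes' rule, the mean of $\hat\xi_e$ given all the other arguments is $\eta_e=\tanh\nabla_e\mathcal L$. Every function of a sign is affine in it, so

$$
\mathbb E[\hat\xi_eF]=\mathbb E\big[\eta_eF+(1-\eta_e^2)\nabla_eF\big].\tag{9}
$$

Summing (9) over the bits of one site produces both kernels and the Gaussian noise. The End Matter gives the complete argument.

Equation (9) is Callen's identity [15], applied to a pattern bit instead of a spin. Conditioning couplings on a trajectory was used for Gaussian Langevin spin glasses in Ref. [16]. Chatterjee [17] derived Stein equations for equilibrium local fields by integrating by parts in the disorder, and we borrow his device of applying the identity to its own residual. Stein's method was applied to message passing in Ref. [18]. We use its characteristic-function form [19].

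*Mean-field equations*— Averaging one update of the effective spin gives, for $s\le t$,

$$
m_{t+1}=(1-\Delta)m_t+\Delta\langle\sigma\tanh\beta\tilde h_t\rangle,\qquad
q_{t+1,s}=(1-\Delta)q_{t,s}+\Delta\langle x_s\tanh\beta\tilde h_t\rangle.
$$

For invertible $\hat A$, Ref. [8] writes $K$ and $R$ as normalised partial traces of $-\kappa^{-1}$ and $\kappa^{-1}(I\otimes q)\kappa^{-\top}$, where $\kappa=I\otimes\chi-\hat A^{-1}\otimes I$. These agree with (6), since $-\kappa^{-1}=\sum_n\hat A^{n+1}\otimes\chi^n$. For normal $\hat A$, the moment $c_{n,n'}$ is the limiting average of $\lambda^n\bar\lambda^{n'}$ over the eigenvalues.

*Coherent and isotropic eigenphases*— If every block of $\hat A$ is a planar rotation by $\phi$, then $c_{n,n'}=\cos[(n-n')\phi]$. If $\hat A$ is orthogonal with uniformly distributed eigenphases, then $c_{n,n'}=\delta_{n,n'}$, and hence

$$
K=0,\qquad R=q+\chi R\chi^\top.
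$$

In the latter case $\tilde h$ depends only on the label and on $z$, and $\psi_s$ is centred given these. So $\chi_{t+1,s}=(1-\Delta)\chi_{t,s}$ for $t>s$. Computing $\chi_{s+1,s}$ from (2) gives

$$
\chi_{t,s}=\beta\Delta(1-\Delta)^{t-s-1}\langle1-\tanh^2\beta\tilde h_s\rangle,\qquad t>s.
$$

*Discussion*— The proof explains why the kernels depend on $\hat A$ as they do. A pattern bit at site $i$ affects the likelihood through the field that $i$ sends out and through the field that it receives. The first channel generates the powers of $\hat A$ in (6), and the second generates the powers of $\hat A^\top$. The bounded variable $\psi$ takes the place of the imaginary conjugate field of the path integral.

The theorem has the same scope as the derivation in Ref. [8], where $N\to\infty$ at a fixed horizon. The capacities and the long-time stability criterion reported there come from further study of the limiting equations, largely numerical. We make no claim about them.

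## End Matter

*Setting and notation*— Fix $t\le\mathcal T$ and stop the network once $x_t$ is drawn. Time indices now run over $0,\dots,t$, and we apply (9) to this stopped path. The field $h_t$ is defined but has not yet been used, so we set $\psi_t=0$.

We write $Y=O(\epsilon_N)$ if $\|Y\|_{L^p}\le C_p\epsilon_N$ for every finite $p$. The constants are uniform in $N$, in site and pattern indices, and in the deterministic unit vector $b\in\mathbb R^P$ used below. Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities. We write $Y\simeq Y'$ if $Y-Y'\to0$ in $L^2$.

We use two textbook estimates [20].

- Independent centred variables with $|Y_j|\le a_j$ satisfy $\|\sum_jY_j\|_{L^p}\le C_p(\sum_ja_j^2)^{1/2}$.
- An $N\times P$ matrix of independent uniform signs has operator norm at most $C_0(\sqrt N+\sqrt P+u)$ with probability at least $1-2e^{-u^2}$, for every $u>0$ and an absolute constant $C_0$.

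Put $X_{ia}=\hat\xi_i^a/\sqrt N$, $\mu_s=X^\top x_s$ and $\nu_s=X^\top\psi_s$. Given the labels, the disorder and the path to time $s$, the $\psi_{j,s}$ are independent, centred and bounded. The two estimates therefore give

$$
\|X\|=O(1),\qquad(Xb)_j=O(N^{-1/2}),\qquad b\cdot\nu_s=\psi_s\cdot Xb=O(1).\tag{10}
$$

For $e=(i,a)$ and $j\ne i$, Eqs. (1) and (10) give

$$
\nabla_eh_{i,s}=\frac{(\hat A\mu_s)_a}{\sqrt N}+O(N^{-1}),\qquad
\nabla_eh_{j,s}=\frac{(X\hat A)_{ja}\,x_{i,s}}{\sqrt N}=O(N^{-1}).\tag{11}
$$

*Bias of one pattern bit*— We claim that

$$
\eta_{ia}=\frac1{\sqrt N}\sum_{s<t}\Big[\psi_{i,s}(\hat A\mu_s)_a+x_{i,s}(\hat A^\top\nu_s)_a\Big]+O(N^{-1}),\qquad b\cdot\mu_t=O(1).\tag{12}
$$

The second statement says that no non-target pattern condenses. We prove both by induction on $t$, assuming that $b\cdot\mu_s=O(1)$ for $s<t$.

The log-probability of each step has first derivative $\psi_{j,s}$ in its field, and second derivative bounded by $\beta^2$. By (11), $\sum_j(\nabla_eh_{j,s})^2=O(N^{-1})$ for $s<t$. Taylor's formula thus gives

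$$
\nabla_e\mathcal L=\sum_{s<t}\sum_j\psi_{j,s}\nabla_eh_{j,s}+O(N^{-1}).
$$

Inserting (11) yields the expression claimed for $\eta_{ia}$. This expression is $O(N^{-1/2})$, so applying $\tanh$ changes only the remainder.

Now let $w=b\cdot\mu_t=N^{-1/2}\sum_{i,a}\hat\xi_i^ab_ax_{i,t}$, and let $p\ge2$ be even. A flip moves $w$ by $2|b_a|/\sqrt N\le2$, so

$$
|\nabla_{ia}(w^{p-1})|\le p\,|b_a|N^{-1/2}(|w|+2)^{p-2}.
$$

Apply (9) to each term of the first factor in $w\cdot w^{p-1}$. This gives

$$
\mathbb E\,w^p\le\mathbb E[Ww^{p-1}]+p\,\mathbb E(|w|+2)^{p-2},\qquad W=N^{-1/2}\sum_{i,a}\eta_{ia}b_ax_{i,t}.
$$

By the formula for $\eta$ and $\sum_a|b_a|\le\sqrt P$,

$$
W=\sum_{s<t}\big[\chi^N_{t,s}\,b\cdot\hat A\mu_s+q^N_{t,s}\,b\cdot\hat A^\top\nu_s\big]+O(1)=O(1).
$$

Hölder's inequality gives $\|w\|_p^p\le\|W\|_p\|w\|_p^{p-1}+p(\|w\|_p+2)^{p-2}$. Hence $\|w\|_p$ is bounded in $N$, which proves (12).

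*Identity for the crosstalk field*— A *test function* $f$ is a bounded function of one site's label, path and fields, with bounded first and second derivatives in the fields. Its value at site $i$ is $f_i$, and we put

$$
D_sf=\partial f/\partial h_s+\psi_sf.
$$

For a deterministic $P\times P$ matrix $B$ of bounded norm, define

$$
y_u^B=XB\mu_u,\qquad Q^B_{u,s}=\frac{x_s\cdot y^B_u}N,\qquad G^B_{u,s}=\frac{\delta_{u,s}\operatorname{Tr}B+\psi_s\cdot y_u^{\hat AB}}N.
$$

The crosstalk field, with its diagonal term included, is $y^{\hat A}$. For a given time $u$, consider the residual

$$
S_i=f_i\,y^B_{i,u}-\sum_s\Big[G^B_{u,s}\,x_{i,s}f_i+Q^{\hat A^\top B}_{u,s}(D_sf)_i\Big].
$$

We claim that

$$
\mathbb E[\Phi S_i]=O(N^{-1/2})\quad\text{if }\ \Phi=O(1)\ \text{ and }\ \nabla_{ia}\Phi=O(N^{-1})\ \text{ for all }a.\tag{13}
$$

Write $\Phi f_iy^B_{i,u}=N^{-1/2}\sum_a\hat\xi_i^aF_a$, where $F_a=\Phi f_i(B\mu_u)_a=O(1)$. By (11) and (12),

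$$
\nabla_{ia}(B\mu_u)_a=\frac{B_{aa}x_{i,u}}{\sqrt N},\qquad
\nabla_{ia}f_i=\frac1{\sqrt N}\sum_s\Big(\frac{\partial f}{\partial h_s}\Big)_i(\hat A\mu_s)_a+O(N^{-1}).
$$

The exact product rule is $\nabla_e(FF')=F\nabla_eF'+F'\nabla_eF-2\hat\xi_e\nabla_eF\,\nabla_eF'$. Its last term is $O(N^{-1})$ here, as are $\nabla_{ia}\Phi$ and $\eta_{ia}^2$. So (9) and (12) give

$$
\mathbb E[\hat\xi_i^aF_a]=\frac1{\sqrt N}\,\mathbb E\,\Phi\Big\{B_{aa}x_{i,u}f_i+(B\mu_u)_a\sum_s\big[(\hat A^\top\nu_s)_a\,x_{i,s}f_i+(\hat A\mu_s)_a(D_sf)_i\big]\Big\}+O(N^{-1}).
$$

Sum over $a$ and divide by $\sqrt N$. Since $B\mu_u\cdot\hat A^\top\nu_s=\psi_s\cdot y_u^{\hat AB}$ and $B\mu_u\cdot\hat A\mu_s=x_s\cdot y_u^{\hat A^\top B}$, this proves (13).

The average $\bar S=N^{-1}\sum_jS_j$ is itself an allowed choice of $\Phi$, for every $i$. Indeed, it is a polynomial with bounded coefficients in finitely many products $N^{-1}V\cdot V'$. Each vector $V,V'$ is either of the form $y^B_u$, or a bounded function, Lipschitz in the fields, evaluated site by site. Both kinds have Euclidean norm $O(N^{1/2})$ and move by $O(N^{-1/2})$ in norm under a flip. For the second kind this follows from (11). For $y^B_u$, the change is at most

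$$
2N^{-1/2}\big[\,|(B\mu_u)_a|+(\|X\|+2)\|B\|\,\big].
$$

Hence $\bar S=O(1)$ and $\nabla_e\bar S=O(N^{-1})$. Taking $\Phi=\bar S$ in (13) and averaging over $i$ gives, for real $f$,

$$
\mathbb E\,\bar S^2=O(N^{-1/2}).\tag{14}
$$

*Calculation of $K$ and $R$*— We now prove the theorem by induction on $t$. Call $(\ell_i,x_{i,\le t},\tau_{i,\le t},h_{i,<t})$ the *history* of site $i$. The induction hypothesis is that (i) holds for these histories, for every $k$ and all labels satisfying our assumptions. At $t=0$ there is nothing to prove.

Permute the labels uniformly at random. This leaves the law of every site average unchanged, makes the sites exchangeable, and makes $(\ell_1,\ell_2)$ converge in law to $\pi\otimes\pi$. The cases $k=1,2$ of the hypothesis then give the first two moments of a site average, and so

$$
\frac1N\sum_if_i\simeq\langle f\rangle\tag{15}
$$

for every bounded continuous function $f$ of the history. In particular, (ii) holds up to time $t$. By boundedness, (15) also holds in $L^4$, so it may be multiplied by entries of $G$ and $Q$, which are $O(1)$.

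First take $f=\psi_r$ in (14), with $\hat AB$ in place of $B$. We have $\langle x_s\psi_r\rangle=\chi_{s,r}$ and $\langle D_s\psi_r\rangle=0$. For $s\ne r$ the latter holds because the later factor of $\psi_s\psi_r$ is conditionally centred. For $s=r<t$ it holds because $\psi_r^2$ and $-\partial\psi_r/\partial h_r$ have the same conditional mean, $\beta^2\Delta(1-\tanh^2\beta\tilde h_r)$. Thus

$$
G^B\simeq\frac{\operatorname{Tr}B}N\,I+G^{\hat AB}\chi.
$$

Next take $f=x_r$, for which $\langle D_sx_r\rangle=\chi_{r,s}$. This gives

$$
Q^B\simeq G^Bq+Q^{\hat A^\top B}\chi^\top.
$$

Both recursions terminate, because $\chi^{t+1}=0$:

$$
G^B\simeq\sum_n\frac{\operatorname{Tr}(\hat A^nB)}N\chi^n,\qquad
Q^B\simeq\sum_{n,n'}\frac{\operatorname{Tr}[\hat A^n(\hat A^\top)^{n'}B]}N\,\chi^nq\,(\chi^\top)^{n'}.
$$

Comparing with (3) and (6), we obtain

$$
G^{\hat A}\simeq\alpha K,\qquad Q^{\hat A^\top\hat A}\simeq\alpha R.\tag{16}
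$$

*Diagonal exclusion*— Define the noise at site $i$ of the network by

$$
z_{i,u}=h_{i,u}-H_{i,u}-\xi_i^\top Am_u-\alpha\sum_{s<u}K_{u,s}x_{i,s}.
$$

The self-coupling $N^{-1}\hat\xi_i^\top\hat A\hat\xi_i$ omitted from (1) has mean $N^{-1}\operatorname{Tr}\hat A\to\alpha K_{u,u}$ and variance at most $2P\|\hat A\|^2/N^2$. The omitted target term is $O(N^{-1})$, and $m^N_u\simeq m_u$. Therefore

$$
z_{i,u}\simeq y^{\hat A}_{i,u}-\alpha\sum_{s\le u}K_{u,s}x_{i,s}.
$$

With (16), the identity (13) for $B=\hat A$ becomes

$$
\mathbb E[\Phi f_i\,z_{i,u}]=\alpha\sum_sR_{u,s}\,\mathbb E[\Phi\,(D_sf)_i]+o(1).\tag{17}
$$

The error is uniform over $f$ and $\Phi$ obeying the same bounds. By linearity, both may be complex.

*Gaussian noise*— In the effective process, subtract from $z_t$ its orthogonal projection on the span of $z_0,\dots,z_{t-1}$. This gives a centred Gaussian variable $\zeta=\sum_u\gamma_uz_u$, with $\gamma_t=1$, which is independent of the history. If $v\ge0$ is its variance, then $\alpha\sum_u\gamma_uR_{u,s}=v\delta_{s,t}$. No invertibility of $R$ is needed.

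In the network put $\zeta_i=\sum_u\gamma_uz_{i,u}$. Since $\psi_t=0$, Eq. (17) reduces to

$$
\mathbb E[\Phi f_i\,\zeta_i]=v\,\mathbb E\big[\Phi\,(\partial f/\partial h_t)_i\big]+o(1).\tag{18}
$$

Let $\Lambda_i$ be any fixed real linear function of the history of site $i$, and set

$$
\Gamma_N(\theta)=\mathbb E\prod_{i\le k}e^{\mathrm i(\Lambda_i+\theta_i\zeta_i)}.
$$

The $i$th factor is a test function $f$ with $\partial f/\partial h_t=\mathrm i\theta_if$. The product of the other factors is an allowed $\Phi$, by the second part of (11). So (18) gives

$$
\partial\Gamma_N/\partial\theta_i=-v\theta_i\Gamma_N+o(1),
$$

uniformly for bounded $\theta$. The gradient of $e^{v|\theta|^2/2}\Gamma_N$ thus tends to zero locally uniformly, and

$$
\Gamma_N(\theta)=e^{-v|\theta|^2/2}\,\Gamma_N(0)+o(1).
$$

The induction hypothesis identifies the limit of $\Gamma_N(0)$. By Lévy's continuity theorem, the $k$ histories and $\zeta_1,\dots,\zeta_k$ converge jointly in law. In the limit the $\zeta_i$ are $\mathcal N(0,v)$, independent of each other and of the histories, exactly as for $k$ effective spins.

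The field $h_{i,t}$ is the same continuous function of the history and of $\zeta_i$ as in the effective process, so the joint convergence extends to it. If $t<\mathcal T$, the $k$ sites now update independently, with probabilities continuous in these fields. This gives the induction hypothesis at $t+1$. At $t=\mathcal T$ we have obtained (i), and (15) gives (ii). ∎
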